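# Capacitated lot-sizing with remanufacturing and a fixed number of stocks: a polynomial time approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Product returns give the economic lot-sizing problem a second inventory, whereas the classic approximation schemes for capacitated lot-sizing rely on there being only one. In this paper, we give a polynomial time approximation scheme for lot-sizing with remanufacturing under arbitrary time-varying capacities, separate or joint set-ups, and nonnegative, nondecreasing costs. The scheme applies to every lot-sizing model with such costs that is a single-commodity flow problem of fixed width, that is, with a fixed number of stocks and activities per period. It also applies to capacitated fixed-charge flows on graphs of fixed pathwidth. All demands and capacities are respected exactly, and the running time is $(N/\varepsilon)^{O(1/\varepsilon)}$ for input size $N$ and fixed width. Under the Exponential Time Hypothesis, the order $1/\varepsilon$ of the exponent is optimal, already for capacitated lot-sizing with remanufacturing and joint set-ups.

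**Keywords:** Lot-sizing, remanufacturing, capacities, approximation schemes, fixed-charge network flows

## 1 Introduction

In reverse logistics, used products flow back to the manufacturer, who can restore them and sell them alongside new ones. The basic deterministic planning model for this situation is economic lot-sizing with remanufacturing (Teunter et al., 2006). Demands and returns are known for $T$ periods, and one decides when and how much to manufacture and remanufacture. The two processes have either separate set-ups (ELSRs) or a joint set-up (ELSRj). Retel Helmrich et al. (2010) show that both variants are $\mathcal{NP}$-hard and develop shortest path formulations that perform well in experiments. They name production capacities and product substitution as extensions for further study. For such models, we ask whether plans that are provably close to optimal can be found in polynomial time.

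With a single stock, the answer is known. Van Hoesel and Wagelmans (2001) give a fully polynomial time approximation scheme (FPTAS) for capacitated lot-sizing by computing the largest inventory attainable with each budget. With two stocks, there is no single best inventory position. Nor can inventories simply be rounded, since an error of one unit may make a plan infeasible or force an expensive set-up. Indeed, Arulselvan et al. (2022) show that lot-sizing with remanufacturing has no FPTAS unless $\mathcal P=\mathcal{NP}$.

We show that a polynomial time approximation scheme (PTAS) exists for any fixed number of stocks (Theorem 8). The model must be a single-commodity network flow with a fixed number of activities per period. Costs must be nonnegative and nondecreasing, and set-up costs subadditive. Capacities, demands and returns are arbitrary integers in binary encoding. The result covers capacitated ELSRs and ELSRj, also in combination with disposal, backlogging, inventory bounds, substitution and a fixed number of return grades or echelons (Corollary 9). It also gives a PTAS for fixed-charge network flow on graphs of fixed pathwidth (Corollary 10). The exponent of the running time is linear in $1/\varepsilon$, which is best possible under the Exponential Time Hypothesis (Theorem 1).

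Our starting point is a shortest path reformulation in which the paths represent cuts of the network, not production decisions. The distances in this graph can take exponentially many values. We prove that an optimal plan can be reinforced, at a fraction $\varepsilon$ of its cost, so that each distance may be replaced by a number from a list of polynomial size. The list is built from sums of $O(1/\varepsilon)$ values, most of which come from solving the problem on shorter horizons. The difficulty is that reinforcement is needed at every order of magnitude of the quantities, while we can afford to pay only once. A lemma on layered graphs (Lemma 4) resolves this.

We know of no published constant-factor approximation algorithm for capacitated lot-sizing with remanufacturing under general costs. Pan et al. (2009) give exact algorithms for special cases, and Piñeyro and Viera (2010) treat substitution heuristically. The approximation schemes of Chubanov et al. (2006) and Halman and Nannicini (2019) allow more general costs or actions, but have a scalar state. Ahmed et al. (2016) solve concave-cost flow problems on grids with a fixed number of rows, provided that the number of distinct capacities is fixed and the sources and sinks are suitably placed. Mehiri et al. (2026) obtain polynomial state spaces for one item when the capacities have additive structure. Li (2017) gives a 10-approximation for a single-level model with arbitrarily many items, which our result does not cover. Approximation schemes for a fixed number of knapsack constraints are given by Frieze and Clarke (1984) and, for mixed-integer covering, by Grobben et al. (2025). In our problem, the number of constraints grows with the horizon.

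Two ideas in our proof have precedents elsewhere. Bateni et al. (2011) add cheap edges to an optimal Steiner forest so that a dynamic program needs few states. Choosing the cheapest of many disjoint bands of levels goes back to Baker (1994).

Section 2 defines the problems, and Section 3 proves the lower bound. Section 4 contains two reformulations, which Section 5 turns into the approximation scheme. Section 6 closes with open questions.

## 2 The network formulation

### 2.1 Separate and joint set-ups

We use the notation of Retel Helmrich et al. (2010). In period $t$, the demand is $d_t$ and the amount of returns is $r_t$. We manufacture $x^m_t$ items and remanufacture $x^r_t$ items, subject to capacities $C^m_t$ and $C^r_t$. The inventories of serviceables and returns are $I^s_t$ and $I^r_t$, with $I^s_0=I^r_0=0$. Capacitated ELSRs is the problem

$$\min\ \sum_{t=1}^T\left(K^m_ty^m_t+K^r_ty^r_t+p^m_tx^m_t+p^r_tx^r_t+h^s_tI^s_t+h^r_tI^r_t\right) \tag{1}$$

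subject to, for $t=1,\dots,T$,

$$I^s_t=I^s_{t-1}+x^m_t+x^r_t-d_t\ge0,\qquad I^r_t=I^r_{t-1}-x^r_t+r_t\ge 0, \tag{2}$$

$$0\le x^m_t\le C^m_ty^m_t,\qquad 0\le x^r_t\le C^r_ty^r_t,\qquad y^m_t,y^r_t\in\{0,1\}. \tag{3}$$

In capacitated ELSRj, a single variable $y_t$ with cost $K_t$ replaces $y^m_t$ and $y^r_t$. All parameters are nonnegative, and demands, returns and capacities are integers. For fixed set-ups, a minimum cost flow problem remains, so some optimal solution is integral.

### 2.2 Networks of fixed width

Consider a directed network $(U,A)$ without isolated nodes. The nodes have integer net supplies $b_v$ that sum to zero, and the arcs have capacities $C_a\in\mathbb Z_{\ge0}\cup\{\infty\}$. The arcs are partitioned into *stages* $A_1,\dots,A_T$. A *feasible flow* is an integer vector $0\le x\le C$ for which outflow minus inflow equals $b_v$ at every node $v$. Its cost is

$$\sum_{t=1}^T K_t(\{a\in A_t:x_a>0\})+\sum_{a\in A}c_a(x_a). \tag{4}$$

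We make the following assumptions on the costs:

- each $c_a$ is nondecreasing, with $c_a(0)=0$;
- each $K_t$ is a nondecreasing set function, with $K_t(\emptyset)=0$ and $K_t(X\cup X')\le K_t(X)+K_t(X')$;
- all values are rational and can be evaluated in time polynomial in the input size $N$.

Let $S_t$ be the set of nodes incident both to an arc of a stage $\le t$ and to an arc of a stage $>t$. In particular, $S_0=S_T=\emptyset$. The instance has *width at most $w$* if $|A_t|\le w$ and $|S_t|\le w$ for all $t$.

**Problem LS($w$):** Given an instance of width at most $w$, find a feasible flow that minimizes (4).

We denote the optimal cost by OPT and the total supply by $\bar b=\sum_v\max\{b_v,0\}$. Cancelling flow on a directed cycle does not increase (4), so we may assume $C_a\le\bar b$. Feasibility can be tested by a maximum flow computation.

The problems of Section 2.1 have width 4. Each period has a returns node and a serviceables node, and one outside node has net supply $\sum_t(d_t-r_t)$. Stage $t$ consists of the four arcs carrying $x^m_t$, $x^r_t$, $I^s_t$ and $I^r_t$. The manufacturing arcs start at the outside node, and the final inventory arcs end there. For $0<t<T$, the set $S_t$ consists of the outside node and the two nodes of period $t+1$.

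The following extensions keep the width bounded. Inventory bounds are arc capacities. Disposal and backlogging each add one arc per period. A capacity shared by manufacturing and remanufacturing adds a node and an arc. One-way substitution adds a stock of remanufactured items and a demand node that can be served from either serviceable stock. Each further return grade or echelon adds one stock and its arcs.

## 3 Complexity results

We first determine what running time one can hope for.

**Problem SUBSET SUM:** Given positive integers $a_1,\dots,a_n$ and a positive integer $a_0\le\sum_{i=1}^na_i$, do some of $a_1,\dots,a_n$ sum to $a_0$?

Under the Exponential Time Hypothesis (ETH), there is a constant $\alpha>0$ such that SUBSET SUM cannot be solved in time $2^{\alpha n}$ times a polynomial in the input size (Impagliazzo et al., 2001; Jansen et al., 2016). The next proof adapts the lower bounds for two-dimensional knapsack of Kulik and Shachnai (2010) and Jansen et al. (2016).

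**Theorem 1** *Under ETH, capacitated ELSRj has no approximation scheme with running time $f(\varepsilon)N^{o(1/\varepsilon)}$, for any function $f$.*

**Proof** Fix an integer $k$ and take an instance of SUBSET SUM with $n\ge k$. Split the numbers into nonempty groups $0,\dots,k-1$ of size at most $\lceil n/k\rceil$, and put $Q=1+k\sum_{i=1}^na_i$. For each group $g$ and each subset $X$ of that group, form the number $Q(k+1)^g+\sum_{i\in X}a_i$. This gives a list $v_1,\dots,v_T$ with $2k\le T\le k2^{\lceil n/k\rceil}$. Let

$$V=Q\sum_{g=0}^{k-1}(k+1)^g+a_0 .$$

A choice of $k$ entries sums to $V$ exactly when it has one entry from each group and the corresponding subsets together sum to $a_0$. This follows by comparing remainders modulo $Q$ and writing the quotients in base $k+1$.

Let $Z=2\max\{V,v_1,\dots,v_T\}$. For all $t$, set $K_t=1$, $C^r_t=Z+v_t$ and $C^m_t=Z-v_t$. Furthermore, set $r_1=kZ+V$, $d_T=2kZ$ and $h^r_T=k+1$. All other parameters are zero. The instance is feasible, because $\sum_tC^r_t\ge kZ+V$ and $\sum_tC^m_t\ge kZ$.

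An integral solution of cost at most $k$ remanufactures all returns and has a set $J$ of at most $k$ set-up periods. Hence

$$\sum_{t\in J}(Z+v_t)\ge kZ+V\qquad\text{and}\qquad\sum_{t\in J}(Z-v_t)\ge kZ-V .$$

Adding these gives $|J|=k$, and then $\sum_{t\in J}v_t=V$. Conversely, producing at full capacity in such a set $J$ costs $k$. So $\mathrm{OPT}\le k$ for a yes-instance and $\mathrm{OPT}\ge k+1$ for a no-instance.

An approximation with $\varepsilon=1/(2k)$ separates the two cases. For fixed $k$, the size $N$ is at most $2^{n/k}$ times a polynomial. A running time $f(\varepsilon)N^{o(1/\varepsilon)}$ therefore contradicts ETH once $k$ is large enough. $\square$

## 4 Reformulations

Both reformulations concern the following object. A *layered system of width $W$* has disjoint nonempty layers of vertices $V_0=\{s\},V_1,\dots,V_T=\{z\}$, each of size at most $W$. There is an edge from every vertex of $V_{t-1}$ to every vertex of $V_t$. Each stage $t=1,\dots,T$ has an explicit finite list $O_t$ of *options*. An option $y_t$ has a cost $\gamma_t(y_t)\in\mathbb Z_{\ge0}$ and assigns an integer length $\ell_t(u,v;y_t)$, possibly negative, to every edge from $V_{t-1}$ to $V_t$. We require that each stage has an option of cost zero, and that options can be joined:

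**(J)** For all $y_t,y'_t\in O_t$, some option in $O_t$ costs at most $\gamma_t(y_t)+\gamma_t(y'_t)$ and gives each edge at least the larger of its lengths under $y_t$ and $y'_t$.

A *plan* $y$ selects one option per stage and costs $\gamma(y)=\sum_t\gamma_t(y_t)$. We write $\operatorname{dist}_y(p,q)$ for the length of a shortest path from $p$ to $q$ under $y$. All paths are directed.

### 4.1 The shortest path reformulation of the cuts

Take an instance of LS($w$), a cost unit $\delta>0$ and a positive integer $\bar\beta$. Put $\tilde c_a=\lceil c_a/\delta\rceil$ and $\tilde K_t=\lceil K_t/\delta\rceil$. These functions are nondecreasing, and $\tilde K_t$ is subadditive. By bisection, compute

$$Y_a=\{0\}\cup\big\{\max\{x\in\{0,\dots,C_a\}:\tilde c_a(x)\le j\}\ :\ j=0,\dots,\bar\beta\big\}.$$

An option reserves capacity on the arcs of its stage:

$$O_t=\prod_{a\in A_t}Y_a,\qquad \gamma_t(y_t)=\tilde K_t(\{a\in A_t:y_a>0\})+\sum_{a\in A_t}\tilde c_a(y_a). \tag{5}$$

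Layer $V_t$ has one vertex for each subset of $S_t$. Let $U_t$ consist of $S_{t-1}$, $S_t$ and the end nodes of the arcs in $A_t$, so that $|U_t|\le3w$. Let $F_t$ be the set of nodes whose first incident arc is in stage $t$. For $p\subseteq S_{t-1}$ and $q\subseteq S_t$, define

$$\ell_t(p,q;y_t)=\min\Big\{\sum_{a\in A_t\text{ leaving }X}y_a-\sum_{v\in X\cap F_t}b_v\ :\ X\subseteq U_t,\ X\cap S_{t-1}=p,\ X\cap S_t=q\Big\}. \tag{6}$$

If there is no such $X$, we call the edge *inconsistent* and give it length $\bar b$.

**Lemma 2** *This is a layered system of width $2^w$. A plan $y$ admits a feasible flow $x\le y$ if and only if $\operatorname{dist}_y(s,z)\ge0$. Every such flow costs at most $\delta\gamma(y)$.*

**Proof** The zero vector is an option of cost zero. The lengths are nondecreasing in $y_t$, so the componentwise maximum of two options satisfies (J). The cost bound follows from monotonicity of the costs.

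By the theorem of Gale (1957) and flow integrality, a feasible flow $x\le y$ exists if and only if

$$\sum_{a\text{ leaving }X}y_a-\sum_{v\in X}b_v\ge0\qquad\text{for all }X\subseteq U. \tag{7}$$

For any $X$, the path through the vertices $X\cap S_t$ has length at most the left-hand side of (7). So $\operatorname{dist}_y(s,z)\ge 0$ implies (7).

Conversely, assume (7) and consider an $s$–$z$ path. Its negative edge lengths sum to at least $-\bar b$, so its length is nonnegative if it uses an inconsistent edge. Otherwise, let $X_t$ attain (6) for its $t$-th edge. A node with first stage $i$ and last stage $j$ belongs to $U_t$ exactly for $i\le t\le j$, and to $S_t$ for $i\le t<j$. Hence the sets $X_i,\dots,X_j$ agree on this node. The length of the path therefore equals the left-hand side of (7) for $X=\bigcup_tX_t$. $\square$

### 4.2 The label reformulation

Consider any layered system. Numbers $\lambda(v)$ on its vertices are *valid labels* for a plan $y$ if $\lambda(s)=0$ and

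$$\lambda(v)-\lambda(u)\le\ell_t(u,v;y_t)\qquad\text{for all }t,\ u\in V_{t-1},\ v\in V_t. \tag{8}$$

Summing (8) along a path gives $\operatorname{dist}_y(s,z)\ge\lambda(z)$.

**Lemma 3** *Let a budget and a finite set $\Lambda$ of rationals containing $0$ be given. Among all plans within the budget and all their valid labellings with values in $\Lambda$, a pair maximizing $\lambda(z)$ can be found, if one exists. The time is polynomial in $|\Lambda|^W$ and the size of the input.*

**Proof** Form an acyclic network with a state $(t,\lambda_t)$ for each $t\ge1$ and $\lambda_t\in\Lambda^{V_t}$, and an initial state $(0,0)$. For each option $y_t$ that satisfies (8) with $\lambda_{t-1}$ and $\lambda_t$, add a transition of cost $\gamma_t(y_t)$ from $(t-1,\lambda_{t-1})$ to $(t,\lambda_t)$. Routes from the initial state to a final state correspond exactly to plans with valid labels in $\Lambda$. Compute a cheapest route to every final state, and take the largest final label that is reached within the budget. $\square$

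It remains to find a set $\Lambda$ of polynomial size that loses almost nothing.

## 5 The approximation scheme

### 5.1 A lemma on layered graphs

Let $H$ be a subgraph of the layered graph, so that it has at most $W$ vertices per layer. Suppose that each vertex has an integer *level*, and that the levels of the two ends of an edge of $H$ differ by at most one.

A *band* is a finite nonempty set of consecutive integers, and its *size* is its cardinality. The *span* of a path is the interval of layers that it visits. A path *crosses* a band $B$ if all its levels lie in $B$ and its ends have levels $\min B$ and $\max B$, in either order. A path may be a single vertex. If a path in $H$ contains a level $\le\min B$ and a level $\ge\max B$, then it has a subpath that crosses $B$.

For an integer $g\ge1$, define $\varphi_0(g)=1$ and $\varphi_r(g)=4\varphi_{r-1}(g)+g$. Then $\varphi_W(g)\le2\cdot4^Wg$.

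**Lemma 4** *Suppose that a path $P_0$ in $H$ crosses a band $B_0$ of size $\varphi_W(g)$. Then there exist*

- *a path $P$ in $H$, with levels in $B_0$ and span contained in that of $P_0$,*
- *a band $M\subseteq B_0$ of size $g$, and*
- *layers $i$ and $j$ in the span of $P$,*

*such that every $s$–$z$ path in $H$ that shares a vertex with $P$ has a level in $B_0$ below $M$ in layer $i$, and a level in $B_0$ above $M$ in layer $j$.*

**Proof** Call a triple $(r,Q,B)$ *admissible* if

1. $B\subseteq B_0$ is a band of size $\varphi_r(g)$;
2. $Q$ is a path in $H$ that crosses $B$, with span contained in that of $P_0$;
3. every layer in the span of $Q$ contains at most $r$ vertices of $H$ with level in $B$.

The triple $(W,P_0,B_0)$ is admissible, and no triple with $r=0$ is. Choose an admissible triple $(r,Q,B)$ with $r$ minimal. From bottom to top, split $B$ into bands $B_1,B_2,M,B_3,B_4$, where $M$ has size $g$ and the others have size $\varphi_{r-1}(g)$. We claim the following.

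$(*)$ If a path $Q'$ in $H$ crosses some $B_e$ and its span is contained in that of $Q$, then in some layer of the span of $Q'$, every vertex of $H$ with level in $B$ has its level in $B_e$.

Indeed, $(r-1,Q',B_e)$ is not admissible. So some layer in the span of $Q'$ has at least $r$ vertices with level in $B_e$. That layer has at most $r$ vertices with level in $B$, which proves $(*)$.

Let $P$ be a subpath of $Q$ that crosses $B_2\cup M\cup B_3$. It has subpaths crossing $B_2$ and $B_3$. By $(*)$, its span contains a layer $i$ in which all levels in $B$ belong to $B_2$, and a layer $j$ in which they all belong to $B_3$.

Now let $R$ be an $s$–$z$ path in $H$ that shares a vertex with $P$. Suppose that $R$ has a level outside $B$ in some layer of the span of $P$. Then the part of $R$ between that layer and the common vertex has a subpath crossing $B_1$ or $B_4$. By $(*)$, some layer in the span of $P$ has no vertex of $H$ with level in $B_2\cup M\cup B_3$. But $P$ itself has such a vertex in that layer, a contradiction.

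Hence the levels of $R$ lie in $B$ throughout the span of $P$. In particular, its level lies in $B_2$ in layer $i$ and in $B_3$ in layer $j$. $\square$

### 5.2 Reinforcing a plan

Fix a layered system of width $W$, an integer budget $\beta\ge0$ and $\varepsilon\in(0,1]$. Let $L\ge1$ be an integer bound on the absolute values of all edge lengths.

Let $p\in V_i$ and $q\in V_j$ with $1\le i<j\le T$, and let $\beta'\in\{0,\dots,\beta\}$. A *reference* for $(p,q,\beta')$ is a choice of options for the stages $i+1,\dots,j$ such that

- its cost is at most $2\beta'$, and
- its $p$–$q$ distance is at least that of every choice for these stages of cost at most $\beta'$.

This distance is the *value* of the reference. Assume for now that one reference is given for each triple. Let $\Theta$ consist of the values of these references, the lengths of all edges under all options, and the negatives of all these numbers. A *$k$-sum* is a sum of at most $k$ elements of $\Theta$, with repetitions allowed. The empty sum is $0$. We use the constants

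$$g_0=\varphi_W(1),\qquad m=\lceil2W^4/\varepsilon\rceil,\qquad k=\varphi_W(mg_0)\le4\cdot16^Wm. \tag{9}$$

**Proposition 5** *Let $y^*$ be a plan of cost at most $\beta$, and let $\pi(v)=\operatorname{dist}_{y^*}(s,v)$. There is a plan $\hat y$ of cost at most $(1+\varepsilon)\beta$, under which no edge is shorter than under $y^*$, with the following property. For every vertex $v$, some $k$-sum $\theta(v)$ satisfies*

$$|\pi(v)-\theta(v)|\le kT\kappa(v),\qquad\text{where}\quad\kappa(v)=\operatorname{dist}_{\hat y}(s,v)+\operatorname{dist}_{\hat y}(v,z)-\pi(z). \tag{10}$$

**Proof** We start from $y=y^*$ and repeatedly join references to $y$, stage by stage, using (J). This process only proves existence and is not part of the algorithm. The function $\pi$ stays fixed throughout.

The *slack* of an edge $(u,v)$ in stage $t$ is $\ell_t(u,v;y_t)+\pi(u)-\pi(v)$. Slacks are nonnegative integers and never decrease. Give each vertex of $V_t$ the *weight* $\omega_t=\gamma_t(y^*_t)$, with $\omega_0=0$, and let $\omega(P)$ be the total weight of the vertices of a path $P$. All vertices together weigh at most $W\beta$.

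The process runs through the phases $\Delta=2TL,\,2TL-1,\dots,0$. In phase $\Delta$, we use the following terms.

- An edge is *tight* if its current slack is at most $\Delta$. The graph $H$ is the union of all $s$–$z$ paths of tight edges, and its vertices are *alive*.
- Two vertices $p$ and $q$ are *linked* if $|\pi(q)-\pi(p)-\mu|\le T\Delta$ for some $\mu\in\Theta$. This relation is symmetric.
- The *level* of a vertex is its distance from $s$ in the undirected graph of links.

Levels do not depend on the current plan, so they are constant within a phase. They are finite, because consecutive vertices of a shortest path under $y^*$ from $s$ are linked. Only $s$ has level $0$. The ends of a tight edge are linked, because its current length belongs to $\Theta$. Hence Lemma 4 applies to $H$ at all times.

Both joining a reference and decreasing $\Delta$ can only shrink $H$. Therefore *a vertex that dies stays dead in all later phases*. The goal of each phase is that all alive vertices have level at most $k$. We reach it with three operations, each built on the previous one.

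*Blocking a pair.* Let $p\in V_i$ and $q\in V_j$, with $1\le i<j$, have levels that differ by at least two. Then they are not linked. Put $\beta'=\sum_{t=i+1}^j\omega_t$, and let $\mu$ be the value of the reference for $(p,q,\beta')$. Then

$$\mu\ge\operatorname{dist}_{y^*}(p,q)\ge\pi(q)-\pi(p).$$

Since $p$ and $q$ are not linked, it follows that $\mu>\pi(q)-\pi(p)+T\Delta$. Join this reference to $y$, at a cost of at most $2\beta'$. Every path from $p$ to $q$ now has total slack above $T\Delta$, so one of its edges is not tight. Thus no $s$–$z$ path in $H$ contains both $p$ and $q$ any more.

*Closing a band.* Let $B$ be a band of $g_0$ positive levels and let $I$ be an interval of layers. Write $\omega(I,B)$ for the total weight of the vertices with layer in $I$ and level in $B$. We show how to ensure that no path in $H$ with span in $I$ crosses $B$, at a cost of at most

$$2W^2\,\omega(I,B). \tag{11}$$

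As long as such a path exists, apply Lemma 4 to it with $g=1$, obtaining $P$, $M$, $i$ and $j$. Some $s$–$z$ path in $H$ meets $P$, so $i\ne j$. Consider all pairs formed by a vertex of layer $i$ with level in $B$ below $M$ and a vertex of layer $j$ with level in $B$ above $M$. Their levels are positive and differ by at least two, so each pair can be blocked, with the earlier vertex as $p$. There are at most $W^2$ pairs, and both layers lie in the span of $P$. Blocking them all therefore costs at most $2W^2\omega(P)$.

By Lemma 4, every $s$–$z$ path in $H$ that met $P$ contained one of these pairs. So all vertices of $P$ die. The paths $P$ of successive rounds are thus disjoint, and their vertices are counted in $\omega(I,B)$. This proves termination and the bound (11).

*Removing a path.* Suppose that an alive vertex has level greater than $k$. A path in $H$ from $s$ to this vertex has a subpath crossing $\{1,\dots,k\}$. Apply Lemma 4 with $g=mg_0$, obtaining $P$, $M$, $i$ and $j$, and let $I$ be the span of $P$. The vertices in the layers of $I$ weigh at most $W\omega(P)$ in total. Split $M$ into $m$ bands of size $g_0$. One of them, say $B$, satisfies $\omega(I,B)\le W\omega(P)/m$. Close $B$ on $I$. By (9) and (11), this costs at most

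$$\frac{2W^3}{m}\,\omega(P)\le\frac{\varepsilon}{W}\,\omega(P). \tag{12}$$

By Lemma 4, every $s$–$z$ path in $H$ that met $P$ had a subpath crossing $B$ between layers $i$ and $j$. No such path remains in $H$, so all vertices of $P$ die.

In each phase, we remove paths until no alive vertex has level greater than $k$. Let $\hat y$ be the plan after the last phase. The removed paths of all phases are pairwise disjoint, because each was alive before its removal and is dead afterwards. By (12), the total added cost is at most $(\varepsilon/W)\cdot W\beta=\varepsilon\beta$.

Finally, fix a vertex $v$. The number $\kappa(v)$ is the smallest total slack under $\hat y$ of an $s$–$z$ path through $v$. It is an integer between $0$ and $2TL$. Each edge of a path attaining it has slack at most $\kappa(v)$, under $\hat y$ and hence under all earlier plans. So $v$ was alive at the end of phase $\Delta=\kappa(v)$, and its level in that phase was at most $k$. Summing along a chain of at most $k$ links from $s$ to $v$, and using $\pi(s)=0$, gives (10). $\square$

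### 5.3 Choosing the labels

Inequality (10) allows a large error only at a vertex where all paths have a large surplus. We now use this surplus to absorb the error. Define

$$\Lambda=\Big\{\theta+\frac{j\,2^e}{T}\ :\ \theta\text{ a $k$-sum},\ \ e,j\in\mathbb Z,\ \ 1\le2^e\le2TL,\ \ |j|\le2T(kT+1)\Big\}. \tag{13}$$

This set does not depend on $y^*$.

**Lemma 6** *The plan $\hat y$ of Proposition 5 has valid labels in $\Lambda$ with $\lambda(z)\ge\operatorname{dist}_{y^*}(s,z)$.*

**Proof** Put $\lambda^+(v)=\operatorname{dist}_{\hat y}(s,v)$ and $\lambda^-(v)=\pi(z)-\operatorname{dist}_{\hat y}(v,z)$. Both functions satisfy the inequalities (8) for $\hat y$. Since no edge is shorter under $\hat y$ than under $y^*$, we have

$$\lambda^-(v)\le\pi(v)\le\lambda^+(v),\qquad\lambda^+(v)-\lambda^-(v)=\kappa(v).$$

We choose labels of the form

$$\lambda(v)=(1-\tau_v)\lambda^+(v)+\tau_v\lambda^-(v),$$

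with $\tau_s=0$ and $\tau_v\in[(t-1)/T,\ t/T]$ for $v\in V_t$, $t\ge1$. Any such choice gives $\lambda(s)=0$ and $\lambda(z)\ge\lambda^-(z)=\pi(z)$. For an edge $(u,v)$ in stage $t$, we have $\tau_u\le\tau_v$, and therefore

$$\lambda(v)\le(1-\tau_u)\lambda^+(v)+\tau_u\lambda^-(v)\le\lambda(u)+\ell_t(u,v;\hat y_t).$$

So every such choice is valid.

It remains to place $\lambda(v)$ in $\Lambda$ for $v\ne s$. If $\kappa(v)=0$, then $\lambda(v)=\pi(v)=\theta(v)$ by (10). Otherwise, choose $e$ with $2^e\le\kappa(v)<2^{e+1}$. The permitted values of $\lambda(v)$ form a closed interval of length $\kappa(v)/T$, which contains a number $\theta(v)+j2^e/T$ with $j\in\mathbb Z$. This number is within $\kappa(v)$ of $\pi(v)$. By (10), it is within $(kT+1)\kappa(v)$ of $\theta(v)$, so $|j|\le2T(kT+1)$. $\square$

### 5.4 The algorithm

We still have to compute the references. The algorithm supplies them itself, from shorter horizons. Errors do not accumulate in this recursion, because the factor 2 in the cost of a reference affects only the constant $k$.

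**Theorem 7** *Fix $W$. Given a layered system of width $W$ and encoding length $n$, an integer $\beta\ge0$ and a rational $\varepsilon\in(0,1]$, one can find in time $(n+\beta)^{O(1/\varepsilon)}$ a plan $y$ with*

$$\gamma(y)\le(1+\varepsilon)\beta\qquad\text{and}\qquad\operatorname{dist}_y(s,z)\ge\max\{\operatorname{dist}_{y'}(s,z):\gamma(y')\le\beta\}.$$

**Proof** First suppose that the references are given. Construct $\Lambda$ and apply Lemma 3 with budget $(1+\varepsilon)\beta$. Proposition 5 and Lemma 6, applied to a plan $y^*$ attaining the maximum, show that the output has the required properties. The set $\Theta$ has polynomially many elements in $n+\beta$, each of absolute value at most $TL$. There are at most $(|\Theta|+1)^k$ different $k$-sums, and $k=O(1/\varepsilon)$ by (9). So this procedure takes time $(n+\beta)^{O(1/\varepsilon)}$.

We compute the references for all triples $(p,q,\beta')$, with $p\in V_i$ and $q\in V_j$, in order of increasing $j-i$. The layers $\{p\},V_{i+1},\dots,V_{j-1},\{q\}$ form a layered system of width $W$. Running the procedure on it with budget $\beta'$ and $\varepsilon=1$ yields a reference for $(p,q,\beta')$.

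By definition, references never start in the first layer of their system. So this run needs only references that start in a layer after $i$ and end in a layer at most $j$, and these are already available. If $j=i+1$, it needs none. There are at most $W^2T^2(\beta+1)$ triples, and each takes time $(n+\beta)^{O(1)}$. A final run on the whole system, with the given $\varepsilon$, completes the algorithm. $\square$

Our main result follows.

**Theorem 8** *Fix $w$. Given a feasible instance of LS($w$) of size $N$ and a rational $\varepsilon\in(0,1]$, one can find a feasible flow of cost at most $(1+\varepsilon)\mathrm{OPT}$ in time $(N/\varepsilon)^{O(1/\varepsilon)}$.*

**Proof** The objective (4) has at most $E=(w+1)T$ terms. Put $\eta=\varepsilon/3$ and $\bar\beta=\lceil3E/\eta\rceil$.

If OPT is positive, it lies between the smallest positive value of any term and the sum of the largest values of all terms. Both bounds can be computed in polynomial time, the first by bisection. We can therefore list polynomially many powers of two, including $1$, such that if $\mathrm{OPT}>0$, one of them satisfies

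$$\frac{\eta\,\mathrm{OPT}}{2E}<\delta\le\frac{\eta\,\mathrm{OPT}}{E}. \tag{14}$$

For each $\delta$ in the list, build the layered system of Section 4.1. It has at most $(\bar\beta+2)^w$ options per stage. Apply Theorem 7 with accuracy $\eta$ for every $\beta\in\{0,\dots,\bar\beta\}$. For each resulting plan $y$ with $\operatorname{dist}_y(s,z)\ge0$, compute a feasible flow $x\le y$, which exists by Lemma 2. Return the cheapest of these flows. The running time is as claimed.

Let $x^*$ be an optimal flow. Take $\delta$ as in (14) if $\mathrm{OPT}>0$, and $\delta=1$ otherwise. Let $\beta$ be the cost of $x^*$ under $\tilde c$ and $\tilde K$. If $\mathrm{OPT}=0$, then $\beta=0$. Otherwise, $\beta\le\mathrm{OPT}/\delta+E$. In both cases,

$$\beta\le\bar\beta\qquad\text{and}\qquad\delta\beta\le(1+\eta)\mathrm{OPT}.$$

Set $y^*_a=0$ if $x^*_a=0$. Otherwise, let $y^*_a$ be the largest integer $x\le C_a$ with $\tilde c_a(x)\le\tilde c_a(x^*_a)$. Then $y^*$ is a plan of cost $\beta$ with $x^*\le y^*$, so $\operatorname{dist}_{y^*}(s,z)\ge0$ by Lemma 2. The run for this $\delta$ and $\beta$ thus returns a plan with nonnegative distance and cost at most $(1+\eta)\beta$. Its flow costs at most $(1+\eta)^2\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. $\square$

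Together with the network models of Section 2.2 and Theorem 1, this gives the following.

**Corollary 9** *Under the cost assumptions of Section 2.2, capacitated ELSRs and ELSRj have a PTAS with running time $(N/\varepsilon)^{O(1/\varepsilon)}$. The same holds with inventory bounds, disposal, backlogging, a shared production capacity, one-way substitution and any fixed number of return grades and echelons. For capacitated ELSRj, the exponent cannot be reduced to $o(1/\varepsilon)$ under ETH.*

The stages need not be time periods. A graph has *pathwidth* at most $p$ if there is a sequence of node sets (bags) of size at most $p+1$ such that each arc has both ends in some bag and the bags containing any given node are consecutive.

**Corollary 10** *For every fixed $p$, the single-commodity capacitated fixed-charge network flow problem with nonnegative fixed and unit costs has a PTAS on directed networks whose underlying graph has pathwidth at most $p$. The numbers of sources and sinks are arbitrary.*

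**Proof** Scale supplies and capacities to integers, so that some optimal flow is integral. For fixed $p$, a suitable sequence of bags can be found in linear time (Bodlaender, 1996). Order the arcs by the first bag that contains both ends, and let each arc form its own stage. Every node of $S_t$ then lies in the bag of the $t$-th arc. So the width is at most $p+1$, and Theorem 8 applies. $\square$

## 6 Conclusion and further research

With one stock, capacitated lot-sizing has an FPTAS, and a stock of returns rules this out unless $\mathcal P=\mathcal{NP}$. We have shown that a PTAS survives for every network flow model of fixed width with nonnegative, nondecreasing costs and subadditive set-ups. Under ETH, the exponent of its running time has the best possible order in $1/\varepsilon$.

The scheme is not meant for computation. The constant in the exponent is doubly exponential in $w$, and it would be useful to reduce it. One could also try the label reformulation with small sets $\Lambda$ as a heuristic, since valid labels with $\lambda(z)\ge0$ always certify a feasible plan.

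Our model does not include set-up times, minimum order quantities or general remanufacturing yields. Yields seem the most interesting of these, because feasibility is then no longer described by cuts. Finally, Lemma 4 uses the linear order of the stages, and we leave open whether Corollary 10 extends from fixed pathwidth to fixed treewidth.

## References

S. Ahmed, Q. He, S. Li, and G. L. Nemhauser. On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. *SIAM Journal on Optimization*, 26(4):2059–2079, 2016.

A. Arulselvan, K. Akartunalı, and W. van den Heuvel. Economic lot-sizing problem with remanufacturing option: complexity and algorithms. *Optimization Letters*, 16:421–432, 2022.

B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180, 1994.

M. Bateni, M. Hajiaghayi, and D. Marx. Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth. *Journal of the ACM*, 58(5), article 21, 2011.

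H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25(6):1305–1317, 1996.

S. Chubanov, M. Y. Kovalyov, and E. Pesch. An FPTAS for a single-item capacitated economic lot-sizing problem with monotone cost structure. *Mathematical Programming*, 106:453–466, 2006.

A. M. Frieze and M. R. B. Clarke. Approximation algorithms for the m-dimensional 0–1 knapsack problem: worst-case and probabilistic analyses. *European Journal of Operational Research*, 15(1):100–109, 1984.

D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7:1073–1082, 1957.

K. Grobben, P. F. S. Moura, and H. Yaman. Covering and packing mixed-integer linear programs with a fixed number of constraints: approximation and convex hull. arXiv:2512.02571, 2025.

N. Halman and G. Nannicini. Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. *SIAM Journal on Optimization*, 29(2):1131–1163, 2019.

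R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

K. Jansen, F. Land, and K. Land. Bounding the running time of algorithms for scheduling and packing problems. *SIAM Journal on Discrete Mathematics*, 30(1):343–366, 2016.

A. Kulik and H. Shachnai. There is no EPTAS for two-dimensional knapsack. *Information Processing Letters*, 110(16):707–710, 2010.

S. Li. Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. In *Proceedings of SODA*, 2017. arXiv:1610.02056.

E.-M. Mehiri, N. Absi, and E. Suzanne. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559, 2026.

Z. Pan, J. Tang, and O. Liu. Capacitated dynamic lot sizing problems in closed-loop supply chain. *European Journal of Operational Research*, 198:810–821, 2009.

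P. Piñeyro and O. Viera. The economic lot-sizing problem with remanufacturing and one-way substitution. *International Journal of Production Economics*, 124(2):482–488, 2010.

M. J. Retel Helmrich, R. Jans, W. van den Heuvel, and A. P. M. Wagelmans. Economic lot-sizing with remanufacturing: complexity and efficient formulations. Econometric Institute Report EI 2010-71, 2010. Published in *IIE Transactions*, 46(1):67–86, 2014.

R. H. Teunter, Z. P. Bayındır, and W. van den Heuvel. Dynamic lot sizing with product returns and remanufacturing. *International Journal of Production Research*, 44(20):4377–4400, 2006.

C. P. M. van Hoesel and A. P. M. Wagelmans. Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, 26(2):339–357, 2001.
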